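\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\A}{\ten{A}}
\newcommand{\B}{\ten{B}}
\newcommand{\D}{\ten{D}}
\newcommand{\E}{\ten{E}}
\newcommand{\HH}{\ten{H}}
\newcommand{\LL}{\ten{L}}
\newcommand{\RR}{\ten{R}}
\newcommand{\SSS}{\ten{S}}
\newcommand{\U}{\ten{U}}
\newcommand{\V}{\ten{V}}
\newcommand{\X}{\ten{X}}
\newcommand{\Z}{\ten{Z}}
\newcommand{\PT}{\ten{P}_{T}}
\newcommand{\PTc}{\ten{P}_{T^\perp}}
\newcommand{\PO}{\ten{P}_{\Omega}}
\newcommand{\none}{n_{(1)}}
\newcommand{\ntwo}{n_{(2)}}
\newcommand{\Rn}{\mathbb{R}^{n_1\times n_2\times n_3}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

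\title{Exact Recovery of Tensor Robust PCA under Linear Transforms: A Proof without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the theorem of Lu and Zhou on Tensor Robust Principal Component Analysis (TRPCA), which states that a convex program separates an incoherent tensor of low tubal rank from a constant fraction of randomly located errors. We give a short and elementary proof. It uses no dual certificate, golfing scheme, matrix concentration inequality or derandomization of signs. Instead, we bound the $\ell_1$ mass that an arbitrary tensor can place on a random set of entries. A contraction argument reduces this bound to a single scalar estimate and a union bound. The proof also gives more than the original theorem: the rank condition has one logarithm in place of two, and the errors may be chosen after their support is drawn. The matrix theorem of Cand\`es, Li, Ma and Wright is a special case.
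\end{abstract}

\section{Introduction}

Multi-way data, such as color images and videos, are often close to low-rank tensors, apart from some entries which are grossly wrong. Tensor Robust Principal Component Analysis (TRPCA) models such data as $\X=\LL_0+\SSS_0\in\Rn$, with $\LL_0$ of low rank and $\SSS_0$ sparse. The two parts are estimated by
\begin{equation}\label{trpca}
\min_{\LL,\SSS}\ \norm{\LL}_*+\lambda\norm{\SSS}_1,\quad\text{s.t.}\quad\X=\LL+\SSS.
\end{equation}
For $n_3=1$ this is the Robust PCA (RPCA) program of \cite{RPCA,chandra}. For tensors, exact recovery was proved in \cite{lu2020} for the nuclear norm induced by the Fourier based t-product \cite{kilmer}. Lu and Zhou \cite{luzhou} treat the t-product of \cite{kernfeld} under any real transform matrix $\bm L$ with
\begin{equation}\label{proL}
\bm L^\top\bm L=\bm L\bm L^\top=\ell\bm I_{n_3},\qquad\ell>0.
\end{equation}
For $n_1=n_2=n$, their main theorem says that (\ref{trpca}) with $\lambda=1/\sqrt{n\ell}$ is exact with high probability when $\LL_0$ is $\mu$-incoherent, its tubal rank is at most of order $n/(\mu\log^2(nn_3))$, and the errors occupy a small constant fraction of the entries, chosen at random. Related results with missing entries appear in \cite{song}.

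The standard proof of such a theorem, due to \cite{RPCA} and adapted to tensors in \cite{lu2020}, has many stages. An elimination theorem and a derandomization argument reduce fixed signs to random signs. Optimality is then reduced to an operator norm bound on the tangent space and the existence of a dual certificate. One part of the certificate is built by the golfing scheme \cite{gross}, and the other by a Neumann series. Each part is estimated in several norms, with the help of matrix concentration inequalities. (The proof for \cite{luzhou} is placed in a supplement, which we have not seen and do not use.) Li \cite{li} streamlines the matrix argument with an inexact certificate, but still needs golfing, and takes $\lambda$ smaller by a factor of order $\sqrt{\log n}$. Another route goes through the analysis of a nonconvex algorithm \cite{cfmy}. For matrix completion without errors, bounds with a single logarithm were obtained recently \cite{hariri,yan}, again by constructing certificates.

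The work closest to ours in method is that of Gong, Lai and Ma \cite{gong} on nonconvex matrix RPCA. They bound the $\ell_1$ mass that a matrix in the tangent space can place on a random set. Their proof uses generic chaining, and needs an error rate of order at most $1/\log n$ and a rank of order at most $\sqrt{n/\mu}/\log n$. We study the same random process on a larger index set. Our tool is the classical combination of symmetrization and the contraction principle \cite{LT}. It has been used before to bound the estimation error of robust low-rank estimators, e.g., in \cite{elsener}.

In this work, we show that this tool is enough for exact recovery. The main point is to take the supremum over the unit ball of the norm
\begin{equation*}
\HH\mapsto\alpha\norm{\HH}_1+\beta\norm{\PTc\HH}_*,
\end{equation*}
where $T$ is the tangent space at $\LL_0$. Its two terms are the quantities by which the objective of (\ref{trpca}) grows under a perturbation $\HH$. After contraction, the supremum is at most the maximum of finitely many linear forms in independent variables, and a union bound finishes the proof.

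Section~\ref{sec_not} recalls the tensor nuclear norm. Section~\ref{sec_main} states the recovery guarantee, Section~\ref{sec_proof} proves it, and Section~\ref{sec_con} concludes. Two textbook facts about matrices are reproved in the Appendix. The only result quoted without proof, beyond basic linear algebra and probability, is the location of the median of a binomial distribution.

\section{Tensor Nuclear Norm and Tangent Space under Linear Transform}\label{sec_not}

\subsection{Notations}

We keep the notation of \cite{luzhou}. Tensors are written as $\A$, matrices as $\bm A$ and vectors as $\bm a$. The $k$-th frontal slice of $\A$ is $\bm A^{(k)}$. The inner product and the norms $\norm{\cdot}_1$, $\norm{\cdot}_F$ and $\norm{\cdot}_\infty$ are entrywise. For a matrix, $\norm{\cdot}$ and $\norm{\cdot}_*$ are the spectral and nuclear norms. The standard unit vectors and unit tensors are $\bm e_i$ and $\E_{ijk}$. The operator $\PO$ sets the entries outside an index set $\Omega$ to zero. We put $x_+=\max(x,0)$ and
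\begin{equation*}
\none=\max(n_1,n_2),\quad\ntwo=\min(n_1,n_2),\quad N=\none n_3.
\end{equation*}
Logarithms are natural. We assume $N\geq2$, since the probability bounds below are void for $N=1$.

\subsection{T-product, Tensor Nuclear Norm and Tangent Space}

Fix a real matrix $\bm L=(L_{tk})$ satisfying (\ref{proL}). The transform $L(\A)$ of $\A$ has the frontal slices
\begin{equation*}
\bar{\bm A}^{(t)}=\sum_{k=1}^{n_3}L_{tk}\bm A^{(k)},\qquad t=1,\dots,n_3.
\end{equation*}
By (\ref{proL}),
\begin{equation}\label{parseval}
\ip{\A}{\B}=\frac1\ell\sum_t\ip{\bar{\bm A}^{(t)}}{\bar{\bm B}^{(t)}}.
\end{equation}

\begin{defn}\textbf{(T-product and tensor norms)} \cite{kernfeld,luzhou}
The tensors $\A*_L\B$ and $\A^\top$ are those with transformed slices $\bar{\bm A}^{(t)}\bar{\bm B}^{(t)}$ and $(\bar{\bm A}^{(t)})^\top$. The tensor spectral and nuclear norms are
\begin{equation*}
\norm{\A}=\max_t\norm{\bar{\bm A}^{(t)}},\qquad\norm{\A}_*=\frac1\ell\sum_t\norm{\bar{\bm A}^{(t)}}_*.
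\end{equation*}
\end{defn}

It follows from (\ref{parseval}) that $\ip{\A}{\B}\leq\norm{\A}\norm{\B}_*$.

The tubal rank $r$ of $\LL_0$ is the largest rank of its transformed slices. Its skinny t-SVD $\LL_0=\U*_L\D*_L\V^\top$ writes the $t$-th of these slices as $\bm U_t\bm D_t\bm V_t^\top$. Here $\bm U_t$, $\bm D_t$ and $\bm V_t$ are the transformed slices of $\U$, $\D$ and $\V$. The matrices $\bm U_t$ and $\bm V_t$ have $r$ orthonormal columns, and $\bm D_t$ is diagonal and nonnegative, possibly singular.

\begin{defn}\textbf{(Tangent projections)}
Let $\PTc\A$ be the tensor with transformed slices
$(\bm I-\bm U_t\bm U_t^\top)\bar{\bm A}^{(t)}(\bm I-\bm V_t\bm V_t^\top)$,
and let $\PT\A=\A-\PTc\A$.
\end{defn}

By (\ref{parseval}), both maps are orthogonal projections. For every $\HH\in\Rn$ we have the usual subgradient inequality (Appendix~\ref{app_sub})
\begin{equation}\label{subgrad}
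\norm{\LL_0+\HH}_*\geq\norm{\LL_0}_*+\ip{\U*_L\V^\top}{\HH}+\norm{\PTc\HH}_*.
\end{equation}

\section{The Exact Recovery Guarantee for TRPCA}\label{sec_main}

\subsection{Tensor Incoherence Conditions}

We use exactly the conditions of \cite{luzhou}. Let $\mathring{\mathfrak e}_i$ be the column tensor whose transformed slices all equal $\bm e_i$. Let $\dot{\mathfrak e}_k$ be the $1\times1\times n_3$ tensor for which $L(\dot{\mathfrak e}_k)$ is the $k$-th unit tube.

\begin{defn}\textbf{(Tensor incoherence conditions)} \cite{luzhou}
A tensor $\LL_0$ of tubal rank $r\geq1$ is $\mu$-incoherent if, for all $i,j,k$,
\begin{align}
\norm{\U^\top*_L\mathring{\mathfrak e}_i*_LL(\dot{\mathfrak e}_k)}_F^2&\leq\mu r/n_1,\label{tic1}\\
\norm{\V^\top*_L\mathring{\mathfrak e}_j*_LL(\dot{\mathfrak e}_k)}_F^2&\leq\mu r/n_2,\label{tic2}\\
\norm{\U*_L\V^\top}_\infty^2&\leq\mu r/(n_1n_2\ell).\label{tic3}
\end{align}
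\end{defn}

From now on we write
\begin{equation*}
\nu=\mu r/\ntwo,\qquad\lambda_0=1/\sqrt{\none\ell}.
\end{equation*}
Incoherence enters the proof only through the next proposition.

\begin{prop}\label{pro_tic}
If $\LL_0$ is $\mu$-incoherent, then $\mu\geq1$ and, for all $i,j,k$,
\begin{equation}\label{inc}
\norm{\PT\E_{ijk}}_F^2\leq2\nu,\qquad\norm{\U*_L\V^\top}_\infty\leq\sqrt\nu\,\lambda_0.
\end{equation}
\end{prop}
\begin{proof}
Put $p_t=L_{tk}^2/\ell$, $x_t=\norm{\bm U_t^\top\bm e_i}_2^2$ and $y_t=\norm{\bm V_t^\top\bm e_j}_2^2$. Then $\sum_tp_t=1$. The transform of the $k$-th unit tube has entries $L_{tk}$. So by (\ref{parseval}) the left sides of (\ref{tic1}) and (\ref{tic2}) are $\sum_tp_tx_t$ and $\sum_tp_ty_t$. Summing (\ref{tic1}) over $i$ gives $r\leq\mu r$. Since $\E_{ijk}$ has transformed slices $L_{tk}\bm e_i\bm e_j^\top$,
\begin{align*}
\norm{\PT\E_{ijk}}_F^2&=1-\sum_tp_t(1-x_t)(1-y_t)\\
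&\leq\sum_tp_t(x_t+y_t)\leq2\nu.
\end{align*}
The second bound in (\ref{inc}) restates (\ref{tic3}).
\end{proof}

\subsection{Main Results}

\begin{thm}\label{thm1}
There are universal constants $\rho_r,\rho_s>0$ with the following property. Let $\bm L$ satisfy (\ref{proL}), let $\LL_0\in\Rn$ be a fixed $\mu$-incoherent tensor of tubal rank $r$, and let $\Omega$ be a uniformly random set of $m$ entries, where
\begin{equation}\label{cond}
r\leq\frac{\rho_r\ntwo}{\mu\log N}\quad\text{and}\quad m\leq\rho_sn_1n_2n_3.
\end{equation}
Then, with probability at least $1-6N^{-10}$, for every $\SSS_0$ which vanishes outside $\Omega$, the pair $(\LL_0,\SSS_0)$ is the unique solution of (\ref{trpca}) with $\X=\LL_0+\SSS_0$ and $\lambda=\lambda_0$.

For $\lambda=\lambda_0/80$, the same holds with any $\rho_s\in(0,1/2)$ and $\rho_r=((1-2\rho_s)/200)^2$.
\end{thm}

The first part contains the main theorem of \cite{luzhou} (Theorem~2 there), for square and rectangular slices, with $c_1=6$ and $c_2=10$. We compare the two statements in more detail.
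\begin{enumerate}[1.]
\item The rank condition of \cite{luzhou} has $(\log N)^2$ in place of $\log N$. It implies ours for $N\geq3$, and for $N=2$ it cannot hold with our value $\rho_r=1/10$. Appendix~\ref{app_log} shows why one logarithm has to remain.
\item In \cite{luzhou} the signs of $\SSS_0$ are fixed before $\Omega$ is drawn. Here they may depend on $\Omega$. For matrices of bounded rank, a result for worst-case signs is announced in a footnote of \cite{RPCA}. The deterministic guarantee of \cite{chandra} also allows all signs, but the error fraction it tolerates decreases with the rank.
\item The constants are left unspecified in \cite{luzhou}, and we do not optimize them. Our $\rho_s$ for $\lambda=\lambda_0$ is extremely small. The second part of the theorem shows that a constant factor in $\lambda$ is enough to reach any fraction below one half.
\item As the incoherence conditions suggest, we read \cite{luzhou} with $r\geq1$. If $\LL_0=0$, then (\ref{inc}) holds for every $\nu>0$, and our proof applies whenever $\log N\leq\none$. Some restriction is needed in this degenerate case. Indeed, for $n_1=n_2=1$ and $\bm L=\bm I$, the pairs $(0,\SSS_0)$ and $(\SSS_0,0)$ have the same objective at $\lambda=\lambda_0$, however large $n_3$ is.
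\end{enumerate}

Theorem~\ref{thm1} is a direct consequence of the following inequality, in which $\SSS_0$ does not appear.

\begin{thm}\label{thm2}
Assume (\ref{inc}) and $\log N\leq\none$. Let $0<\rho<1$, and put
\begin{equation*}
\gamma=\log\frac1\rho,\quad\alpha=10\sqrt{\frac{\nu\log N}{\gamma}},\quad\beta=16\sqrt{\frac{\none\ell}{\gamma}}.
\end{equation*}
Let $\Omega$ be a uniformly random set of $m\leq\rho n_1n_2n_3$ entries. Then, with probability at least $1-6N^{-10}$, all $\HH\in\Rn$ satisfy
\begin{equation}\label{samp}
\norm{\PO\HH}_1\leq(\rho+2\alpha)\norm{\HH}_1+2\beta\norm{\PTc\HH}_*.
\end{equation}
\end{thm}

\section{Proofs of the Main Results}\label{sec_proof}

\subsection{Two Lemmas on Bernoulli Variables}

Let $\delta_1,\dots,\delta_d,\delta_1',\dots,\delta_d'$ be independent Bernoulli variables of mean $\rho=e^{-\gamma}$, and let $\xi_a=\delta_a-\delta_a'$.

The first lemma removes absolute values. It merges symmetrization with the contraction principle \cite[Theorem~4.12]{LT}, and like that principle it is proved one coordinate at a time.

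\begin{lem}\label{lem_con}
Let $K\subset\mathbb R^d$ be nonempty and compact, and let $\Phi:\mathbb R\to\mathbb R$ be convex and nondecreasing. Then
\begin{equation*}
\Ex\,\Phi\Big(\max_{\bm h\in K}\sum_a(\delta_a-\rho)|h_a|\Big)\leq\Ex\,\Phi\Big(\max_{\bm h\in K}\sum_a\xi_ah_a\Big).
\end{equation*}
\end{lem}
\begin{proof}
We replace $(\delta_a-\rho)|h_a|$ by $\xi_ah_a$ for $a=1,\dots,d$ in turn, and show that no step decreases the expectation. At step $a$, condition on all variables with other indices, and let $g(\bm h)$ be the sum of the other $d-1$ terms. The function
\begin{equation*}
f(x)=\Phi\Big(\max_{\bm h\in K}\,[g(\bm h)+xh_a]\Big)
\end{equation*}
is convex. Choose $s\in\{-1,1\}$ to maximize $f(s(1-\rho))$. This choice does not depend on $\delta_a$ or $\delta_a'$. We have
\begin{equation*}
\Phi\Big(\max_{\bm h\in K}\,[g(\bm h)+(\delta_a-\rho)|h_a|]\Big)\leq f(s(\delta_a-\rho)).
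\end{equation*}
For $\delta_a=1$ this is an equality, by the choice of $s$. For $\delta_a=0$ it follows from $-\rho|h_a|\leq-\rho sh_a$. Finally, Jensen's inequality in $\delta_a'$ and the symmetry of $\xi_a$ give
\begin{equation*}
\Ex f(s(\delta_a-\rho))\leq\Ex f(s\xi_a)=\Ex f(\xi_a).\qedhere
\end{equation*}
\end{proof}

The second lemma is a Chernoff bound. It rests on the known fact that a Bernoulli variable of small mean $\rho$ is subgaussian with variance proxy of order $1/\log(1/\rho)$ \cite{kearns}.

\begin{lem}\label{lem_tail}
If $w\geq1$ and $\bm z\in\mathbb R^d$ satisfies $\norm{\bm z}_2^2\leq\gamma/(4w)$, then $\Ex(\ip{\bm\xi}{\bm z}-1)_+\leq e^{-w}$.
\end{lem}
\begin{proof}
The odd moments of $\xi_a$ vanish, and $\Ex\xi_a^{2q}\leq2e^{-\gamma}\leq2\,q!/\gamma^q$ for $q\geq1$. Since $(2q)!\geq2(q!)^2$,
\begin{equation*}
\Ex e^{x\xi_a}\leq1+\sum_{q\geq1}\frac{2\,q!}{(2q)!}\Big(\frac{x^2}{\gamma}\Big)^q\leq e^{x^2/\gamma}.
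\end{equation*}
By $y_+\leq e^{2wy}$ and independence,
\begin{equation*}
\Ex(\ip{\bm\xi}{\bm z}-1)_+\leq e^{-2w+4w^2\norm{\bm z}_2^2/\gamma}\leq e^{-w}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

Let $a=(i,j,k)$ run over the $d=n_1n_2n_3$ entries, and let $\RR$ be the tensor with entries $\xi_a$. We first treat the Bernoulli set $\Omega'=\{a:\delta_a=1\}$. Define
\begin{align*}
K&=\{\HH:\alpha\norm{\HH}_1+\beta\norm{\PTc\HH}_*\leq1\},\\
F&=\max_{\HH\in K}\sum_a(\delta_a-\rho)|h_a|.
\end{align*}
By homogeneity, $\Omega'$ satisfies (\ref{samp}) for all $\HH$ exactly when $F\leq2$. For $\HH\in K$,
\begin{align}
\ip{\RR}{\HH}&=\ip{\PT\RR}{\HH}+\ip{\RR}{\PTc\HH}\notag\\
&\leq\norm{\PT\RR}_\infty\norm{\HH}_1+\norm{\RR}\,\norm{\PTc\HH}_*\notag\\
&\leq\max\{\norm{\PT\RR}_\infty/\alpha,\ \norm{\RR}/\beta\}.\label{split}
\end{align}
We bound each of these two terms by a maximum of linear forms $\ip{\RR}{\Z}$ over a fixed finite family of tensors $\Z$.

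The first term equals the maximum over the family $\mathcal F_1$ of tensors $\pm\PT\E_a/\alpha$. There are at most $2N^2$ of them. By (\ref{inc}), each has $\norm{\Z}_F^2\leq\gamma/(50\log N)$. So Lemma~\ref{lem_tail} applies with $w=12\log N$.

For the second term, let $\bm u$ and $\bm v$ run over $1/4$-nets of the unit spheres of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, with at most $9^{n_1}$ and $9^{n_2}$ points. Then (Appendix~\ref{app_net})
\begin{equation}\label{net}
\norm{\RR}\leq2\max_{t,\bm u,\bm v}\bm u^\top\bar{\bm R}^{(t)}\bm v.
\end{equation}
So $\norm{\RR}/\beta$ is at most the maximum over the family $\mathcal F_2$ of tensors with entries $z_{ijk}=2u_iv_jL_{tk}/\beta$. There are at most $n_39^{2\none}\leq Ne^{5\none}$ of them. Each has $\norm{\Z}_F^2=4\ell/\beta^2=\gamma/(64\none)$. So Lemma~\ref{lem_tail} applies with $w=16\none$.

Now apply Markov's inequality, Lemma~\ref{lem_con} with $\Phi(x)=(x-1)_+$, and (\ref{split}):
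\begin{align*}
\Prob(F>2)&\leq\Ex(F-1)_+\leq\Ex\Big(\max_{\HH\in K}\ip{\RR}{\HH}-1\Big)_+\\
&\leq\sum_{\Z\in\mathcal F_1\cup\mathcal F_2}\Ex(\ip{\RR}{\Z}-1)_+\\
&\leq2N^{-10}+Ne^{-11\none}\leq3N^{-10}.
\end{align*}
The last step uses $\log N\leq\none$.

It remains to pass from $\Omega'$ to $\Omega$. Call a set bad if it violates (\ref{samp}) for some $\HH$. Every superset of a bad set is bad. Given $|\Omega'|\geq m$, a uniformly chosen $m$-subset of $\Omega'$ has the law of $\Omega$. Hence
\begin{equation*}
\Prob(|\Omega'|\geq m)\,\Prob(\Omega\text{ is bad})\leq\Prob(\Omega'\text{ is bad})\leq3N^{-10}.
\end{equation*}
A binomial variable with parameters $d$ and $\rho$ is at least $\lfloor\rho d\rfloor$ with probability at least $1/2$ \cite{kaas}. Since $m\leq\lfloor\rho d\rfloor$, we get $\Prob(\Omega\text{ is bad})\leq6N^{-10}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm1}}

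We will take $\rho_r\leq1$. Condition (\ref{cond}) gives $\nu\log N\leq\rho_r$, and since $\mu r\geq1$ it also gives $\log N\leq\none$. So Theorem~\ref{thm2} applies with $\rho=\rho_s$. Suppose that (\ref{samp}) holds for all $\HH$, and let $\SSS_0$ vanish outside $\Omega$.

Any other feasible pair has the form $(\LL_0+\HH,\SSS_0-\HH)$ with $\HH\neq0$. By (\ref{subgrad}), (\ref{inc}) and the triangle inequality,
\begin{align*}
\norm{\LL_0+\HH}_*-\norm{\LL_0}_*&\geq\norm{\PTc\HH}_*-\sqrt\nu\,\lambda_0\norm{\HH}_1,\\
\norm{\SSS_0-\HH}_1-\norm{\SSS_0}_1&\geq\norm{\HH}_1-2\norm{\PO\HH}_1.
\end{align*}
Thus, by (\ref{samp}), the objective increases by at least
\begin{multline*}
(1-4\beta\lambda)\norm{\PTc\HH}_*\\
+\lambda\big(1-2\rho_s-4\alpha-\sqrt\nu\,\lambda_0/\lambda\big)\norm{\HH}_1.
\end{multline*}
This is positive provided that
\begin{equation}\label{final}
4\beta\lambda\leq1\quad\text{and}\quad4\alpha+\sqrt\nu\,\lambda_0/\lambda<1-2\rho_s.
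\end{equation}
To check (\ref{final}), note that $\sqrt{\log N}\geq\sqrt{\log2}>0.8$, so that
\begin{equation*}
4\beta\lambda_0=64/\sqrt\gamma,\quad4\alpha\leq40\sqrt{\rho_r/\gamma},\quad\sqrt\nu\leq1.25\sqrt{\rho_r}.
\end{equation*}

For $\lambda=\lambda_0$, take $\rho_s=\exp(-64^2)$ and $\rho_r=1/10$. Then $4\beta\lambda=1$ and $4\alpha+\sqrt\nu<0.6<1-2\rho_s$.

For $\lambda=\lambda_0/80$ and $\rho_s<1/2$, we have $\sqrt\gamma>0.8$. Then $4\beta\lambda<1$ and $4\alpha+80\sqrt\nu\leq150\sqrt{\rho_r}<1-2\rho_s$.\hfill$\square$

\section{Conclusions}\label{sec_con}

We derived the exact recovery guarantee for TRPCA under linear transforms from one inequality on the $\ell_1$ mass of a tensor on a random set. Since this inequality holds for all perturbations at once, it can be inserted directly into the objective. No certificate has to be built, and the signs of the errors play no role. The same argument removes one logarithm from the rank condition.

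Two questions remain. The net argument is wasteful, and it would be useful to know the largest error fraction tolerated at the standard weight $\lambda_0$. It is also natural to ask for an equally short proof, at the optimal sample size, when only a vanishing fraction of the entries is observed.

\appendices

\section{Proof of (\ref{subgrad})}\label{app_sub}

Fix $t$, and write $\bm A=\bm U_t\bm D_t\bm V_t^\top$ and $\bm H=\bar{\bm H}^{(t)}$. Let $\bm P\bm\Sigma\bm Q^\top$ be the compact SVD of $\bm B=(\bm I-\bm U_t\bm U_t^\top)\bm H(\bm I-\bm V_t\bm V_t^\top)$. Both $[\bm U_t\ \bm P]$ and $[\bm V_t\ \bm Q]$ have orthonormal columns, so $\bm G=\bm U_t\bm V_t^\top+\bm P\bm Q^\top$ satisfies $\norm{\bm G}\leq1$. Therefore
\begin{align*}
\norm{\bm A+\bm H}_*&\geq\ip{\bm G}{\bm A+\bm H}\\
&=\norm{\bm A}_*+\ip{\bm U_t\bm V_t^\top}{\bm H}+\norm{\bm B}_*.
\end{align*}
Sum over $t$, divide by $\ell$, and use (\ref{parseval}).

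\section{Proof of (\ref{net})}\label{app_net}

This is the standard net argument \cite[Chapter~4]{vershynin}. A maximal $1/4$-separated subset of the unit sphere of $\mathbb R^n$ is a $1/4$-net. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so it has at most $9^n$ points. Given a matrix $\bm A$, choose unit vectors with $\bm x^\top\bm A\bm y=\norm{\bm A}$, and net points $\bm u,\bm v$ within $1/4$ of $\bm x,\bm y$. Then
\begin{align*}
\bm u^\top\bm A\bm v&=\norm{\bm A}-(\bm x-\bm u)^\top\bm A\bm y-\bm u^\top\bm A(\bm y-\bm v)\\
&\geq\norm{\bm A}/2.
\end{align*}
Apply this to each $\bar{\bm R}^{(t)}$.

\section{The Remaining Logarithm}\label{app_log}

The following example is not used in the proofs. It adapts the missed-row argument of \cite{candestao}. Take $n_1=n_2=n$, $n_3=1$ and $\bm L=1$. Fix $\rho=e^{-\gamma}\in(0,1)$, and let $n$ be so large that $b=\lfloor\log n/(2\gamma)\rfloor$ lies in $[1,n]$. Let $\LL_0$ have all entries equal to $1/\sqrt{nb}$ in its first $b$ columns, and zero elsewhere. It has rank one and is incoherent with $\mu=n/b$, which is of order $n/\log n$.

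With probability $1-(1-\rho^b)^n\geq1-e^{-\sqrt n}$, a Bernoulli set of density $\rho$ contains all nonzero entries of some row. Let $\SSS_0$ reverse the sign of that row. Then $\norm{\X}_*=\norm{\LL_0}_*$, so $(\X,0)$ has a smaller objective than $(\LL_0,\SSS_0)$ for every $\lambda>0$.

\end{document}
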